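\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\rk}{\mathsf{rk}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\comp}[1]{\text{$#1$-}\mathsf{Comp}}
\newcommand{\one}[1]{\text{$#1$-}\mathsf{thOne}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Multihead Rank and the Price of a Shorter Chain of Thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{multihead rank} of Barcel\'o, Kozachinskiy and Steifer counts the \emph{Chain of Thought} (CoT) steps that a single-layer Transformer with $H$ hard-attention heads needs to compute a function. They proved that no constant number of heads can locate the $k$-th one of a long Boolean sequence in fewer than $k$ steps. On inputs of length $n$, their argument tolerates about $(\log\log n)/k$ heads. We determine how far this result extends. Saving one step takes $(\log_2 n)/(k-1)\pm O(\log\log n)$ heads. Finishing in $T$ steps, for any $2\le T<k\le n/2$, takes
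\[\Theta\left(\frac kT+\frac{k\log(n/k)}{T^2}\right)\]
heads. In the range where the second term dominates, the length of the CoT therefore falls as the inverse square root of the number of heads. We also determine, for all $H$ and up to absolute constant factors, the $H$-head rank of every symmetric Boolean function and of iterated composition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{EH} defined the \emph{rank} of a Boolean function in order to learn decision trees from random examples. \citet{BKS} found that the same parameter measures the length of a \emph{Chain of Thought} (CoT) in single-layer decoders with one hard-attention head. They also defined the \emph{$H$-head rank} $\rk^{(H)}(f)$, which does the same for decoders with $H$ heads.

Having $H$ heads shortens a CoT by a factor of at most $H$, and \citeauthor{BKS} gave two tasks for which a constant number of heads does not shorten it at all. One is iterated composition. The other is the function $\one{k}_n$, which outputs the position of the $k$-th one in an $n$-bit string. The second example is the more delicate, since its communication complexity is only $O(k\log n)$. Their proof that $\rk^{(H)}(\one{k}_n)=k$ removes one step at a time, and each removal shrinks the input length from $n$ to about $n^{2^{-H}}$. It thus applies only for $H=O((\log\log n)/k)$. For larger $H$, their results place the number of steps between $k/H$ and $k$.

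In this paper, we close this gap. Write $\hd_T(f)$ for the least number of heads with which $f$ can be computed in $T$ steps. All logarithms are binary, and all constants hidden in asymptotic notation are absolute. Our results are as follows.

\begin{itemize}
\item We locate the point at which the lower bound of \citeauthor{BKS} stops being true, including the leading constant (Theorem~\ref{thm_threshold}):
\[\hd_{k-1}(\one{k}_n)=\frac{\log n}{k-1}\pm O(\log\log n).\]
For fixed $k$, this improves their bound on the number of heads exponentially.

\item We determine the whole trade-off beyond that point (Theorem~\ref{thm_tradeoff}). For $2\le T<k\le n/2$,
\[\hd_T(\one{k}_n)=\Theta\left(\frac kT+\frac{k\log(n/k)}{T^2}\right).\]
For example, if $k=\lceil\log n\rceil$ and $1\le H\le k^2$, then the optimal CoT has length $\Theta(k/\sqrt H)$. The case $T=1$ is different. For $n\ge k^4$, one step needs $\Omega(k^2\log n/\log k)$ heads, whereas two steps need only $O(k\log n)$.

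\item We determine the $H$-head rank of every symmetric Boolean function, for every $H$ (Theorem~\ref{thm_symmetric}). Up to constant factors, it depends only on $n$, $H$ and the ordinary rank. A further regime appears here, in which the speed-up is logarithmic in $H$.

\item Finally, we show that $t$-fold composition takes $n/T\pm2$ heads to compute in $T$ steps, for every $1\le T<t$ (Proposition~\ref{prop_comp}). The communication argument of \citeauthor{BKS} gives $\Omega(n/\log n)$ for fixed $t$. Our proof is a short adversary argument.
\end{itemize}

The lower bounds hold for every embedding dimension, precision and positional encoding. For Boolean inputs they come from a question about linear orders: given $H$ orders on a set, how large a subset can be hidden, in all of them, behind $O(s)$ elements? We show that a $2^{-O(H/s)}$ fraction can be hidden if the elements to its right may be used for free. An adversary who spends about $k/T$ ones per step thus keeps a $2^{-O(HT^2/k)}$ fraction of the input undecided for $T$ steps. This is the source of the term $T^2$.

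\paragraph{Related work.}
Fixing input positions so as to determine hard-attention heads is a method of \citet{Hahn}. \citet{Amiri} use it to obtain CoT lower bounds for multilayer Transformers of fixed size. \citet{Peng} study composition for soft attention with bounded dimension and precision. Several recent works count heads in one soft-attention layer with a restricted read-out and no CoT \citep{HsuXu,RST}, and \citet{Visw} settle that question for symmetric functions. Those bounds are algebraic and do not cover adaptive steps or an arbitrary read-out. To our knowledge, the bounds of \citet{BKS} were the best available for the multihead rank of $\one{k}_n$.

A hard-attention head is close to a test in \emph{cascaded group testing} \citep{Mirza}, which returns the first defective item of an ordered list. That work treats fully adaptive and non-adaptive testing, and \citet{McMorrow} allow a small error probability and several stages. Hiding a \emph{single} element behind a few others is the classical problem of the order dimension of two levels of the Boolean lattice \citep{Dushnik,Spencer,Kierstead}. For several steps we need to hide a large set, and Lemmas~\ref{lem_one} and~\ref{lem_many} supply this. We borrow four tools: list-disjunct families from two-stage group testing \citep{DGV,INR}, Hajnal's lexicographic orders \citep{Spencer}, a result on boxes of \citet{BL}, and the counting argument for cover-free families of \citet{Ruszinko} and \citet{Furedi}. We prove the versions that we use.

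\paragraph{Organization of the paper.}
Section~\ref{sec:dt} recalls the model and treats iterated composition. Section~\ref{sec:shields} develops the lower bound method. We apply it to the $k$-th one in Section~\ref{sec:kth} and to symmetric functions in Section~\ref{sec:sym}, in both cases with matching algorithms. Section~\ref{sec:final} concludes.

\section{Decision Trees and Multihead Rank}
\label{sec:dt}

We follow the definitions of \citet{BKS}. Let $f\colon\Sigma_1\times\dots\times\Sigma_n\to O$, with all sets finite, and let $[n]=\{1,\dots,n\}$. An \emph{assignment} is a pair $(i,\sigma)$ with $i\in[n]$ and $\sigma\in\Sigma_i$. It is \emph{true} for an input $w$ if $w_i=\sigma$. An \emph{a-query} is given by a linear order on all assignments, and it returns the first true one.

\begin{definition}
The $H$-head rank $\rk^{(H)}(f)$ is the least depth of a decision tree for $f$ that asks $H$ a-queries at each inner node and branches on the tuple of answers. We put $\rk(f)=\rk^{(1)}(f)$ and, for $T\ge1$,
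\[\hd_T(f)=\min\{H\ge1:\rk^{(H)}(f)\le T\}.\]
\end{definition}

The following result is all that we need about Transformers. It places no restriction on the embedding dimension, the positional encoding, or the function applied to the last output vector.

\begin{theorem}[{\citealp[Theorem 2]{BKS}}]
\label{thm_bks}
For all $f$ and $H$, the least number of iterations in which a single-layer decoder with $H$ unique hard-attention heads computes $f$ equals $\rk^{(H)}(f)$.
\end{theorem}

Accordingly, we call the a-queries at a node \emph{heads} and the levels of the tree \emph{steps}. A head can \emph{read} a position by putting the assignments of that position first. On Boolean inputs it can also \emph{scan} a list of positions by putting their 1-assignments first. It then reveals the first position of the list that holds a one, or that there is none. Sets are scanned from left to right unless we say otherwise.

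In a \emph{partial input}, some positions are \emph{fixed} and the others are \emph{free}. A partial input \emph{determines} a head if the head gives the same answer on all its completions.

\begin{lemma}
\label{lem_trivial}
If $\rk^{(H)}(f)\le T$, then $f$ can be made constant by fixing at most $HT$ positions.
\end{lemma}
\begin{proof}
Descend the tree. For each head, take its first assignment that does not contradict the fixed values, and fix it if its position is free. This determines the head.
\end{proof}

\paragraph{An example: Iterated composition.}
The function $\comp{t}_n\colon[n]^n\to[n]$ views its input as a map $\phi\colon[n]\to[n]$ and outputs the $t$-th iterate $\phi^{(t)}(1)$.

\begin{proposition}
\label{prop_comp}
For all $t,n,H\ge1$,
\[\min\left\{t,\left\lceil\frac{n-1}{H+1}\right\rceil\right\}\le\rk^{(H)}(\comp{t}_n)\le\min\left\{t,\left\lceil\frac nH\right\rceil\right\}.\]
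In particular, $|\hd_T(\comp{t}_n)-n/T|\le2$ for $1\le T<t$.
\end{proposition}
\begin{proof}
For the upper bound, either follow the pointers or read the whole input.

For the lower bound, consider a tree of depth $T<t$ with $(H+1)T\le n-2$. We descend it while building a partial input. After $j$ steps, at most $(H+1)j$ positions are fixed, they determine all heads so far, and they force $\phi^{(j)}(1)$ to be some free position $v$. Initially $v=1$.

In the next step, process the heads one by one. For each, take its first assignment that is at a position other than $v$ and does not contradict the fixed values, and fix it if its position is free. Then choose a free position $v'\ne v$ and fix $\phi(v)=v'$. The assignment taken for each head is now true, and all earlier assignments of that head are at fixed positions. So the heads are determined, and the invariant holds with $v'$.

At the leaf there is still a free position $u\ne v$. Setting $\phi(v)=v$ gives the output $v$, while setting $\phi(v)=\phi(u)=u$ gives the output $u$. Hence the tree does not compute $\comp{t}_n$.
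\end{proof}

\paragraph{An example: Position of the $k$-th one.}
The function $\one{k}_n\colon\{0,1\}^n\to[n+1]$ outputs the position of the $k$-th one from the left, or $n+1$ if no such position exists. Finding the ones one after another takes $k$ scans. If $k\le n/2$ and fewer than $k$ positions are fixed, then completing with zeros and completing with ones give different outputs. By Lemma~\ref{lem_trivial},
\begin{equation}
\label{eq_trivial}
k/H\le\rk^{(H)}(\one{k}_n)\le k\qquad\text{for }k\le n/2.
\end{equation}

\section{Shields and Partial Inputs}
\label{sec:shields}

In this section, $X$ is a finite set of integers equipped with some additional linear orders. The words ``left'' and ``right'' and the symbols $<$ and $\max$ refer to the usual order of the integers. The words ``first'' and ``precedes'' refer to the additional orders.

\begin{definition}
Let $P,L\subseteq X$. We say that $P$ \emph{shields} $L$ in an order if every element of $L$ is strictly preceded by an element of $P$.

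A pair $(g,\beta)$ is \emph{achievable for $H$} if the following holds for every real $\ell\ge H$. Whenever $|X|\ge\beta\ell$ and $X$ has $H$ linear orders, there are $P,L\subseteq X$ such that $|L|\ge\ell$, the set $P$ shields $L$ in all the orders, and at most $g$ elements of $P$ lie to the left of $\max L$. The pair is \emph{strongly achievable} if one can always have $|P|\le g$.
\end{definition}

Shielding survives enlarging $P$ and shrinking $L$. If $P$ shields $L$, then the first element of $P$ is not in $L$, so $P\setminus L$ shields $L$ as well. We can therefore take $P$ and $L$ disjoint.

\begin{lemma}
\label{lem_adversary}
Let $(g,\beta)$ be achievable for $H$. Suppose that $gT<k$ and $n\ge(\beta+1)^T\max\{k,H\}$.
\begin{itemize}
\item[(a)] We have $\rk^{(H)}(\one{k}_n)>T$.
\item[(b)] If the pair is strongly achievable, then every $H$-head tree of depth at most $T$ on $\{0,1\}^n$ sends some input with $k-1$ ones and some input with $k$ ones to the same leaf.
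\end{itemize}
\end{lemma}
\begin{proof}
Pad the tree so that all leaves have depth $T$, and put $\ell_t=(\beta+1)^{T-t}\max\{k,H\}$. After $t$ steps we will have a partial input that determines all heads so far, whose set $L_t$ of free positions has size at least $\ell_t$, and that has at most $gt$ fixed ones to the left of $\max L_t$. In case (b), it will have at most $gt$ fixed ones in total. We start with $L_0=[n]$.

Consider step $t+1$. For each head, take its first 0-assignment at a position of $L_t$, and fix that position to 0. Let $X$ be the set of positions that remain free. Then $|X|\ge\ell_t-H\ge\beta\ell_{t+1}$. Each head orders $X$ through the 1-assignments. Take disjoint $P,L$ for these orders and $\ell=\ell_{t+1}$. Fix $P$ to 1, fix $X\setminus(P\cup L)$ to 0, and put $L_{t+1}=L$.

In every head, each 0-assignment at a position of $L$ comes after the 0-assignment that we fixed. Each 1-assignment at a position of $L$ comes after some $(p,1)$ with $p\in P$. So the first true assignment is at a fixed position, and the head is determined. The bound on the fixed ones is maintained because $\max L_{t+1}\le\max L_t$.

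At the leaf we have $|L_T|\ge k$ and $gT\le k-1$. We can thus fill $L_T\setminus\{\max L_T\}$ so that there are exactly $k-1$ ones to the left of $\max L_T$ in case (a), or exactly $k-1$ ones in total in case (b). The two values of the last free bit give two inputs that reach the same leaf. In case (a), they have different values of $\one{k}_n$.
\end{proof}

The rest of the section supplies achievable pairs.

\begin{proposition}
\label{prop_pairs}
For all integers $1\le s\le H$:
\begin{itemize}
\item[(a)] the pair $(1,\ (H+2)2^{H-1})$ is achievable for $H$;
\item[(b)] the pair $(108s,\ 2^{73H/s})$ is achievable for $H$;
\item[(c)] the pair $(109s,\ \beta)$ with $\log\beta=71H/s+2^{1+H/2^s}$ is strongly achievable for $H$.
\end{itemize}
\end{proposition}

\subsection{Shields with one or two elements}

\begin{lemma}
\label{lem_one}
Let $X$ have $h\ge0$ linear orders, let $\ell\ge1$, and suppose that $|X|\ge(h+2)2^{h-1}\ell$. Then some $L\subseteq X$ with $|L|\ge\ell$ is shielded in all the orders by a set with at most one element to the left of $\max L$.
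\end{lemma}
\begin{proof}
The case $h=0$ is trivial. Assume that $h\ge1$ and $X=[m]$, with orders $\prec_1,\dots,\prec_h$. We will cover almost all of $X$ by a few sets that can be shielded as required.

Put $r_i(x)=\max\{y:y\preceq_i x\}$. Then $r_i(x)\ge x$, and $x\prec_i y$ for every $y>r_i(x)$. Define $c_\emptyset=0$ and, for nonempty $S\subseteq[h]$,
\[c_S=\min_{p\in X}\ \max_{i\in S}\ r_i(p).\]
Let $p_S$ attain this minimum. In every order from $S$, the element $p_S$ strictly precedes all $y>c_S$.

In particular, $L_*=\{x\in X:x>c_{[h]}\}$ is shielded in all the orders by $\{p_{[h]}\}$. Next, for $S\subseteq[h]$ and $j\in[h]\setminus S$, let
\[L_{S,j}=\{x\in X:\ c_S<x<c_{S\cup\{j\}},\text{ and } r_i(x)\ge c_{S\cup\{j\}}\text{ for all }i\notin S\}.\]
In the orders from $S$, if there are any, this set is shielded by $\{p_S\}$. In an order $i\notin S$, each of its elements $x$ is strictly preceded by $r_i(x)$. So in that order it is shielded by $\{y\in X:y\ge c_{S\cup\{j\}}\}$, which lies entirely to its right. It remains to show that one of these $h2^{h-1}+1$ sets has size at least $\ell$.

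Take any $x\notin L_*$. List the indices so that $r_{i_1}(x)\le\dots\le r_{i_h}(x)$, and put $S_a=\{i_1,\dots,i_a\}$. Let $a\ge1$ be least with $x\le c_{S_a}$. Using $p=x$ in the definition of $c_{S_a}$, we obtain
\[c_{S_{a-1}}<x\le c_{S_a}\le r_{i_a}(x)\le r_i(x)\qquad\text{for all }i\notin S_{a-1}.\]
Hence either $x=c_{S_a}$ or $x\in L_{S_{a-1},i_a}$. Our sets therefore cover all but at most $2^h-1$ elements. If all of them were smaller than $\ell$, we would have
\[m<2^h-1+(h2^{h-1}+1)\ell\le(h+2)2^{h-1}\ell,\]
a contradiction.
\end{proof}

If the elements on the right are counted too, then two elements suffice, at a much larger loss. This is a form of a result of \citet{BL}.

\begin{lemma}
\label{lem_two}
Let $X$ have $h\ge0$ linear orders, let $\ell\ge1$, and suppose that $|X|\ge2^{2^{h+1}}\ell$. Then some $L\subseteq X$ with $|L|\ge\ell$ is shielded in all the orders by a set of at most two elements.
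\end{lemma}
\begin{proof}
Assume that $h\ge1$, and put $m=|X|$ and $N=2^{2^{h-1}}$. Call a triple \emph{monotone} if it has the same middle element in all the orders. By the Erd\H{o}s--Szekeres theorem, every sequence of $a^2+1$ distinct numbers has a monotone subsequence of length $a+1$. Sorting by the first order and applying this $h-1$ times, we find a monotone triple among any $N+1$ elements. So there are at least $\binom m3/\binom{N+1}3$ monotone triples. Some pair is then the outer pair of at least
\[\frac{\binom m3}{\binom{N+1}3\binom m2}=\frac{2(m-2)}{N^3-N}\ge\frac m{N^3}\ge\ell\]
of them. This pair shields their middle elements.
\end{proof}

\subsection{Shields with many elements}

We first handle a quarter of the orders and then iterate.

\begin{lemma}
\label{lem_quarter}
Let $X$ have $h$ linear orders, and let $s$ be an integer with $32\le s\le h\le|X|$. Then there are $P,L\subseteq X$ with $|P|\le s$ and $|L|\ge2^{-10h/s}|X|$ such that $P$ shields $L$ in at least $h/4$ orders.
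\end{lemma}
\begin{proof}
Put $m=|X|$. Let the \emph{segment} $I_i$ consist of the first $\lceil m/s\rceil\le2m/s$ elements of the $i$-th order. A sample of $s$ independent uniform elements misses $I_i$ with probability at most $1/e$. So some $P$ of size at most $s$ meets at least $h/2$ segments. If $P$ meets $I_i$, then it shields $X\setminus I_i$ in the $i$-th order.

On average, an element lies in at most $2h/s$ segments. Let $L$ initially consist of the elements that lie in at most $4h/s$ segments, so that $|L|\ge m/2$. Repeat the following $\lceil h/4\rceil$ times. Among the unused segments met by $P$, choose one with the fewest elements in $L$, and delete these elements from $L$.

At each repetition, more than $h/4$ segments are available and $\sum_i|I_i\cap L|\le4h|L|/s$. We thus delete at most a $16/s$ fraction of the current $L$. Since $1-y\ge2^{-2y}$ for $0\le y\le1/2$, at the end
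\[|L|\ge\frac m2\cdot2^{-32\lceil h/4\rceil/s}\ge m\,2^{-1-9h/s}\ge m\,2^{-10h/s}.\]
The set $P$ shields $L$ in the orders of all chosen segments.
\end{proof}

\begin{lemma}
\label{lem_many}
Let $X$ have $H$ linear orders, let $1\le s\le H$ be an integer, and suppose that $|X|\ge2^{71H/s}\ell$ with $\ell\ge H$. Then there are $P,L\subseteq X$ with $|P|\le107s$ and $|L|\ge\ell$ such that $P$ shields $L$ in all but at most $H/2^s$ orders.
\end{lemma}
\begin{proof}
Start with $P=\emptyset$ and $L=X$, and proceed in stages $i=0,\dots,3s-1$. Let $h_i$ be the number of orders not yet handled at stage $i$, and put $s_i=32+\lceil(7/8)^is\rceil$.

If $h_i\ge s_i$, apply Lemma~\ref{lem_quarter} with parameter $s_i$ to the current $L$ and these orders. Add the resulting shield to $P$, and replace $L$ by the shielded set. If $h_i<s_i$, take the first element of $L$ in each of these orders, move these elements from $L$ to $P$, and stop, as all orders are now handled.

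We have $h_i\le(3/4)^iH$, and hence
\[\sum_i\frac{10h_i}{s_i}\le\frac{10H}s\sum_{i\ge0}(6/7)^i=\frac{70H}s.\]
So the applications of Lemma~\ref{lem_quarter} keep $|L|\ge2\ell\ge H$, which also justifies each next application. Stopping removes at most $H\le\ell$ more elements. If we never stop early, at most $(3/4)^{3s}H\le H/2^s$ orders remain. Finally, $|P|\le\sum_is_i\le33\cdot3s+8s=107s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_pairs}]
Part (a) follows from Lemma~\ref{lem_one}. For (b), apply Lemma~\ref{lem_many} with $4^{H/s}\ell$ in place of $\ell$. Then apply Lemma~\ref{lem_one} to the shielded set and the $h\le H/2^s$ remaining orders, which is possible because $(h+2)2^{h-1}\le4^h\le4^{H/s}$. Take the union of the two shields. For (c), apply Lemma~\ref{lem_many} with $2^{2^{1+H/2^s}}\ell$ in place of $\ell$, and finish in the same way with Lemma~\ref{lem_two}.
\end{proof}

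\section{Multihead Rank of $k$th One}
\label{sec:kth}

Our first theorem says when the sequential algorithm stops being optimal.

\begin{theorem}
\label{thm_threshold}
Let $2\le k\le n$ and $H\ge1$.
\begin{itemize}
\item[(a)] If $n\ge\left(H(H+3)2^H\right)^{k-1}$, then $\rk^{(H)}(\one{k}_n)=k$.
\item[(b)] If $n\le\left(2^{H-1}/H\right)^{k-1}$, then $\rk^{(H)}(\one{k}_n)\le k-1$.
\end{itemize}
Consequently, $\hd_{k-1}(\one{k}_n)=\eta\pm O(\log(\eta+2))$, where $\eta=(\log n)/(k-1)$.
\end{theorem}

The second gives the price of every further saving.

\begin{theorem}
\label{thm_tradeoff}
For all integers $2\le T<k\le n/2$,
\[\hd_T(\one{k}_n)=\Theta\left(\frac kT+\frac{k\log(n/k)}{T^2}\right).\]
The upper bound is attained by a tree that finds each of the first $k$ ones, or all ones if there are fewer.
\end{theorem}

\begin{corollary}
\label{cor_rank}
For all $1\le k\le n/2$ and $H\ge1$,
\[\rk^{(H)}(\one{k}_n)=\Theta\left(1+\frac kH+\min\left\{k,\ \sqrt{\frac{k\log(n/k)}H}\right\}\right).\]
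\end{corollary}
\begin{proof}
Let $r$ be the rank and let $R$ be the square root. By \eqref{eq_trivial}, we have $\max\{1,k/H\}\le r\le k$. For $T=\max\{r,2\}\le2r$, either $T\ge k$ or Theorem~\ref{thm_tradeoff} gives $T=\Omega(R)$. This proves the lower bound. For $T=\lceil C(1+k/H+R)\rceil$ with a large constant $C$, either $T\ge k$ or the theorem gives $\hd_T(\one{k}_n)\le H$. In both cases $r\le\min\{k,T\}$.
\end{proof}

From now on we write $\lambda=\log(2n/k)$, which is $\Theta(\log(n/k))$ when $k\le n/2$. Since $n=2^{\lambda-1}k$, and $2^{\lambda/2-1}\ge\lambda$ for $\lambda\ge8$, we have
\begin{equation}
\label{eq_room}
n\ge2^{\lambda/2}\max\{k,H\}\qquad\text{whenever }\lambda\ge8\text{ and }H\le k\lambda.
\end{equation}

\subsection{Proof of Theorem~\ref{thm_threshold}}

For (a), apply Lemma~\ref{lem_adversary}(a) with $T=k-1$ and the pair from Proposition~\ref{prop_pairs}(a). The condition on $n$ holds because $\beta+1\le(H+3)2^{H-1}$ and $\max\{k,H\}\le(2H)^{k-1}$.

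For (b), note that $n\ge2$ forces $H\ge3$. The set $[H-1]$ has at least $2^{H-1}/H$ subsets of size $\lfloor(H-1)/2\rfloor\ge1$. We can therefore give the positions $x\in[n]$ distinct \emph{codes} $(D_1(x),\dots,D_{k-1}(x))$ whose components are such subsets. Let $p_j$ be the position of the $j$-th one, with $p_0=0$ and with $p_j=n+1$ if there is no $j$-th one.

After $t$ steps we will know $p_t$, a number $q_t>p_t$, and a set $X_t$ of positions strictly between $p_t$ and $q_t$, such that:
\begin{itemize}
\item $q_t$ is the position of a one or equals $n+1$;
\item every one strictly between $p_t$ and $q_t$ lies in $X_t$;
\item the codes of the elements of $X_t$ agree with the code of $p_t$ in the first $t$ components.
\end{itemize}
We start with $q_0=n+1$ and $X_0=[n]$. In step $t+1\le k-1$, head $i\in[H-1]$ scans $\{x\in X_t:i\in D_{t+1}(x)\}$. Head $H$ scans the positions to the right of $q_t$.

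Suppose that the first $H-1$ heads find nothing. Then $p_{t+1}=q_t$, and head $H$ reveals $p_{t+2}$. We are one step ahead of the sequential algorithm, and continuing sequentially finishes in $k-1$ steps overall.

Otherwise, the leftmost position that they find is $p_{t+1}$. Let $q_{t+1}$ be the second leftmost among the distinct positions that they find, or $q_t$ if they find only one. Consider a one at a position $x$ with $p_{t+1}<x<q_{t+1}$. Then $x\in X_t$. Each head $i\in D_{t+1}(x)$ returned a position that is at most $x$, and this can only be $p_{t+1}$. Hence $D_{t+1}(x)\subseteq D_{t+1}(p_{t+1})$, and these sets are equal because they have the same size. The invariant thus holds with
\[X_{t+1}=\{x\in X_t:\ p_{t+1}<x<q_{t+1},\ D_{t+1}(x)=D_{t+1}(p_{t+1})\}.\]
Since the codes are distinct, $X_{k-1}$ is empty. So after $k-1$ steps we know that $p_k=q_{k-1}$.

The last statement of the theorem follows by taking logarithms in (a) and (b). \qed

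\subsection{Proof of Theorem~\ref{thm_tradeoff}}

\paragraph{Lower bound.}
Suppose that $\rk^{(H)}(\one{k}_n)\le T$. Then $H\ge k/T$ by \eqref{eq_trivial}, and it remains to show that $H=\Omega(k\lambda/T^2)$. This is immediate if $\lambda<8$ or $H>k\lambda$, so we may use \eqref{eq_room}.

First let $T>k/216$. As $T<k$, Theorem~\ref{thm_threshold}(a) gives $n<(H(H+3)2^H)^{k-1}\le8^{Hk}$. Therefore
\[H>\frac{\log n}{3k}\ge\frac\lambda{3k}=\Omega\left(\frac{k\lambda}{T^2}\right).\]

Now let $T\le k/216$, and put $s=\lfloor k/(216T)\rfloor$. Then $1\le s\le H$ and $108sT<k$. For the pair from Proposition~\ref{prop_pairs}(b), the condition on $n$ in Lemma~\ref{lem_adversary} must fail. By \eqref{eq_room},
\[2^{\lambda/2}<(2^{73H/s}+1)^T\le2^{74HT/s}.\]
Hence $H>s\lambda/(148T)=\Omega(k\lambda/T^2)$.

\paragraph{Upper bound.}
We use standard list-disjunct families \citep{DGV,INR}. Given a family of sets, say that $P$ \emph{covers} an element $x$ if every set of the family that contains $x$ meets $P$.

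\begin{lemma}
\label{lem_design}
Let $s\ge1$ and $d\ge2$ be integers, and let $M=2^{d+1}s$. There is a family of $15sd$ subsets of $[M]$ for which every $P\subseteq[M]$ with $|P|\le s$ covers at most $2s$ elements.
\end{lemma}
\begin{proof}
Put each element into each set independently with probability $1-2^{-1/s}$. For disjoint $P,Q$ of size $s$, a given set misses $P$ and meets $Q$ with probability $1/4$. So $P$ covers all of $Q$ with probability $(3/4)^{15sd}<2^{-5sd}$. There are at most $(eM/s)^{2s}\le2^{2(d+3)s}\le2^{5sd}$ such pairs. Hence, for some family, every $P$ of size $s$ covers fewer than $s$ elements outside itself. A smaller $P$ can be enlarged to size $s$.
\end{proof}

Our algorithm uses $15sd$ heads and marks positions as \emph{known} when it learns their values. It works in \emph{phases}. At the start of a phase, it labels the unknown positions from left to right cyclically by $1,\dots,M$. Then it makes two steps.
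\begin{enumerate}
\item For each set of the family, one head scans the unknown positions whose labels are in that set. The positions returned become known ones, and the positions passed over become known zeros.
\item The $2s$ leftmost positions that are still unknown are read (all of them, if there are fewer).
\end{enumerate}

The \emph{level} of an unknown position is the number of known ones to its left. Let $u_t(j)$ be the number of unknown positions of level at most $j$ after $t$ phases, so that $u_t(j)=0$ for $j<0$. These are always the leftmost unknown positions. We show that in each phase most positions either become known or rise by at least $s$ levels.

Consider phase $t+1$. Let $P$ be the set of labels of the $s$ leftmost ones found in its first step, or of all of them if there are fewer. Suppose that after this step $x$ is unknown and has level at most $j$. If at least $s$ of the new ones lie to its left, then its previous level was at most $j-s$. Otherwise, each head whose list contained $x$ returned a one to the left of $x$, and the label of that one is in $P$. So $P$ covers the label of $x$. Moreover, $x$ was among the $u_t(j)$ leftmost unknown positions. Altogether, the number of possible $x$ is at most
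\begin{equation}
\label{eq_phase}
u_t(j-s)+2s\left\lceil\frac{u_t(j)}M\right\rceil\le u_t(j-s)+2^{-d}u_t(j)+2s.
\end{equation}
The second step reads $2s$ of these positions or all of them, and levels never decrease. Thus
\[u_{t+1}(j)\le u_t(j-s)+2^{-d}u_t(j).\]
By induction on $t$, for every integer $j$,
\begin{equation}
\label{eq_levels}
u_t(j)\le n\,2^{\,t-dt+dj/s}.
\end{equation}

For $T\ge3$, choose
\[t=\lfloor T/3\rfloor,\qquad s=\lceil4k/t\rceil,\qquad d=1+\lceil4\lambda/t\rceil,\]
and run $t$ phases. For $j=k$, the exponent in \eqref{eq_levels} is at most $-dt/2+dt/4\le-\lambda$, so $u_t(k)\le k/2$. We have at least $s$ heads, so $t$ further steps suffice to read these positions. Afterwards, every unknown position has more than $k$ known ones to its left. We have thus found the first $k$ ones, or all ones if there are fewer. We used $3t\le T$ steps and
\[15sd=O\left(\frac kT\left(1+\frac\lambda T\right)\right)\]
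heads.

For $T=2$, run one phase with $s=k$ and $d=\lceil\lambda\rceil\ge2$. Then $M\ge n$, so for $j=k-1$ the left side of \eqref{eq_phase} equals $2s$. After the second step, no unknown position has level below $k$. This uses $O(k\lambda)$ heads. \qed

\subsection{A single step}

The assumption $T\ge2$ cannot be dropped from Theorem~\ref{thm_tradeoff}. To see this, we adapt the argument of \citet{Ruszinko} and \citet{Furedi} to an ordered setting.

\begin{proposition}
\label{prop_single}
For $k\ge3$ and $n\ge k^4$, the number $\hd_1(\one{k}_n)$ is $\Omega(k^2\log n/\log k)$ and $O(k^2\log n)$.
\end{proposition}
\begin{proof}
A random subset of $[n]$ of density $1/k$ contains a given position and avoids $k-1$ given others with probability at least $1/(ek)$. By the union bound, there is a family of $O(k^2\log n)$ sets for which no set of fewer than $k$ positions covers a position outside itself. Scanning these sets finds each of the first $k$ ones.

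For the lower bound, suppose that $H$ heads suffice. We may assume that $H\le n/4$. Fix to 0 the position of the first 0-assignment of each head. Let $X$ be the set of remaining positions, ordered by each head through its 1-assignments. For $x\in X$, let $V(x)$ be the set of heads in which $x$ precedes all elements of $X$ to its right. Let $X'$ be $X$ without its $k-1$ leftmost elements, so that $|X'|\ge n/2$.

We claim that for $x\in X'$, the set $V(x)$ is not contained in a union of at most $k-1$ sets $V(p)$ with $p<x$. Otherwise, pad these $p$ to exactly $k-1$ elements of $X$ to the left of $x$. Put ones there and at all elements of $X$ to the right of $x$, leave $x$ free, and put zeros elsewhere. The ones shield $\{x\}$ in every order, so all heads are determined. But the output depends on the bit at $x$, which proves the claim.

Put $a=\lfloor(k-1)/2\rfloor$, and cut $X'$ into $a$ consecutive blocks of size at least $n/(2k)>\sqrt n$. Visit the blocks from left to right, starting with $U=\emptyset$. If the current block has an $x$ with $|V(x)\setminus U|>H/a$, add $V(x)$ to $U$ and move on. This cannot happen $a$ times, so we stop at a block in which $|V(x)\setminus U|\le H/a$ for all $x$.

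For $x$ in this block, split $V(x)\setminus U$ into $a$ parts of size at most $b=\lceil H/a^2\rceil$. By the claim, some part is contained in no $V(p)$ with $p<x$. This part identifies $x$. Hence
\[\sqrt n<\sum_{i\le b}\binom Hi\le(eH/b)^b\le(ea^2)^b\le k^{2b}.\]
It follows that $b>\log n/(4\log k)\ge1$, and so $H>(b-1)a^2\ge ba^2/2=\Omega(k^2\log n/\log k)$.
\end{proof}

\section{Multihead Rank of Symmetric Functions}
\label{sec:sym}

A function $f\colon\{0,1\}^n\to\{0,1\}$ is \emph{symmetric} if its value depends only on the \emph{weight} of the input, that is, on its number of ones. Let $\{a,a+1,\dots,n-b\}$ be a longest interval of weights on which $f$ is constant. It is known that $\rk(f)=a+b$ (\citealp{Aspnes}; see also \citealp[Proposition 2.8]{DM}). We extend this to any number of heads, up to constant factors.

\begin{theorem}
\label{thm_symmetric}
Let $f\colon\{0,1\}^n\to\{0,1\}$ be a non-constant symmetric function with $\rk(f)=k$, and let $H\ge1$. Put
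\[\lambda=\log\frac{2n}k,\qquad\nu=\log\left(2+\frac\lambda k\right),\qquad\mu=\log\left(2+\frac H\nu\right).\]
Then
\[\rk^{(H)}(f)=\Theta\left(1+\frac kH+\min\left\{\frac k\mu,\ \sqrt{\frac{k\lambda}H}\right\}\right).\]
\end{theorem}

The only difference from Corollary~\ref{cor_rank} is the factor $\mu$. It shows that heads can help more with counting ones than with locating them. For $H=k=\lceil\sqrt{\log n}\,\rceil$, deciding whether there are at least $k$ ones takes $\Theta(k/\log k)$ steps, while finding the $k$-th one takes $\Theta(k)$. With one head, both tasks take $k$ steps.

\subsection{Proof of the lower bound in Theorem~\ref{thm_symmetric}}

Put $r=\rk^{(H)}(f)\ge1$. Asking the heads one at a time shows that $r\ge k/H$. This suffices if $H=1$. It also suffices if $\lambda<8$, or $H>k\lambda$, or $H\lambda\le k$, since in these cases $\sqrt{k\lambda/H}=O(1+k/H)$. Assume that none of these cases holds.

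Exchanging zeros and ones if needed, we may assume that $a\ge k/2$. By the maximality of the interval, $f$ takes different values on the weights $a-1$ and $a$. Put
\[\rho=\sqrt{kH/\lambda},\qquad s=\lceil\max\{\rho,\mu\}\rceil.\]
Since $\rho<H$ and $1<\mu\le\log(2+H)\le H$, we have $1\le s\le H$. Since $s\ge\mu$, we have $H/2^s\le\nu$. The pair from Proposition~\ref{prop_pairs}(c) therefore satisfies
\[\log(\beta+1)\le1+\frac{71H}s+2\left(2+\frac\lambda k\right)\le\frac{76H}s+\frac{2\lambda}k.\]
Consider Lemma~\ref{lem_adversary}(b) with $T=r$ and with $a$ in place of $k$. Its conclusion is false for an optimal tree for $f$, so one of its two conditions fails. Using \eqref{eq_room}, we get
\[109sr\ge\frac k2\qquad\text{or}\qquad r\left(\frac{76H}s+\frac{2\lambda}k\right)>\frac\lambda2.\]
Thus $r=\Omega(\min\{k/s,\ s\lambda/H,\ k\})$. The first term is the smallest, because $s\ge\rho$ and $s\ge1$. Finally, $s\le2\max\{\rho,\mu\}$ and $k/\rho=\sqrt{k\lambda/H}$, which gives the bound. \qed

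\subsection{Proof of the upper bound in Theorem~\ref{thm_symmetric}}

If $k>n/2$, we read the whole input in $O(1+k/H)$ steps. Otherwise, it is enough to find $k$ ones, or all ones if there are fewer, and then to do the same for zeros. Indeed, we either learn the weight or learn that it lies between $a$ and $n-b$.

The algorithms behind Corollary~\ref{cor_rank} do this in $O(1+k/H+\sqrt{k\lambda/H})$ steps. If $\lambda<k$, then $\sqrt{k\lambda/H}\le k/\sqrt H=O(k/\mu)$ and we are done. So assume that $\lambda\ge k$, which gives $\log n\le2\lambda$. It remains to achieve $O(1+k/\mu)$ steps.

Put $s=\lfloor\frac13\log(H/\nu)\rfloor$. If $s<1$, then $\mu=O(1)$ and the sequential algorithm suffices. Otherwise, $s=\Omega(\mu)$. Put $d=\lceil s\lambda/k\rceil$ and $D=s+d\le s2^\nu$.

There are $H$ strings $z\in\{0,1\}^D$ among which every pattern on every $s$ coordinates occurs. To see this, choose the strings uniformly at random. There are at most $(2D)^s\le2^{2s^2\nu}$ patterns, and each is missed with probability at most $e^{-H/2^s}\le e^{-4^s\nu}<2^{-2s^2\nu}$.

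We now use Hajnal's lexicographic orders \citep{Spencer}. In each step, split the $m$ unknown positions into classes of size at most $\lceil m/2^D\rceil$, indexed by the strings $u\in\{0,1\}^D$. The head associated with $z$ scans the classes one after another, in the lexicographic order of $u\oplus z$.

Suppose that the step finds at most $s$ distinct ones, and let $u$ be a class containing none of them. For each class $v$ that does contain one of them, take the first coordinate in which $u$ and $v$ differ. Some $z$ agrees with $u$ on these at most $s$ coordinates. Its head scans $u$ before all such $v$, so class $u$ contains only zeros. The number of positions that remain unknown is therefore at most
\[s\left(\lceil m/2^D\rceil-1\right)\le sm/2^D\le2^{-d}m.\]

Every step thus finds more than $s$ new ones or divides the number of unknown positions by at least $2^d$. We stop once we have $k$ ones or no unknown position remains. This takes at most
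\[\frac ks+\frac{\log n}d+2\le\frac{3k}s+2=O\left(1+\frac k\mu\right)\]
steps. \qed

\section{Final Remarks}
\label{sec:final}

For both examples of \citet{BKS}, and for all symmetric Boolean functions, we now know how the length of the CoT depends on the number of heads (for the $k$-th one, when $k\le n/2$). Composition gains nothing from additional heads until they can read essentially the whole input. The $k$-th one starts to gain at about $(\log n)/(k-1)$ heads.

Our results concern exact computation on all inputs by one layer of unique hard attention. The upper bounds become decoders through Theorem~\ref{thm_bks}, whose construction may use a very large embedding dimension. We do not know the least dimension in which the trade-off of Theorem~\ref{thm_tradeoff} can be attained. Two further questions remain. One is the leading constant of $\hd_T(\one{k}_n)$ for fixed $T<k-1$. The other is the factor $\log k$ in Proposition~\ref{prop_single}, which mirrors the gap between the classical bounds for cover-free families.

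\begin{thebibliography}{20}

\bibitem[Amiri et~al.(2025)]{Amiri}
Alireza Amiri, Xinting Huang, Mark Rofin, and Michael Hahn.
\newblock Lower bounds for chain-of-thought reasoning in hard-attention transformers.
\newblock arXiv:2502.02393, 2025.

\bibitem[Aspnes et~al.(2010)]{Aspnes}
James Aspnes, Eric Blais, Murat Demirbas, Ryan O'Donnell, Atri Rudra, and Steve Uurtamo.
\newblock $k^+$ decision trees.
\newblock In \emph{ALGOSENSORS}, 2010.

\bibitem[B\'ar\'any and Lehel(1987)]{BL}
Imre B\'ar\'any and Jen\H{o} Lehel.
\newblock Covering with Euclidean boxes.
\newblock \emph{European Journal of Combinatorics}, 8:113--119, 1987.

\bibitem[Barcel\'o et~al.(2025)]{BKS}
Pablo Barcel\'o, Alexander Kozachinskiy, and Tomasz Steifer.
\newblock Ehrenfeucht-Haussler rank and chain of thought.
\newblock arXiv:2501.12997, 2025.

\bibitem[Dahiya and Mahajan(2022)]{DM}
Yogesh Dahiya and Meena Mahajan.
\newblock On (simple) decision tree rank.
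\newblock arXiv:2209.12877, 2022.

\bibitem[De~Bonis et~al.(2005)]{DGV}
Annalisa De~Bonis, Leszek Gasieniec, and Ugo Vaccaro.
\newblock Optimal two-stage algorithms for group testing problems.
\newblock \emph{SIAM Journal on Computing}, 34:1253--1270, 2005.

\bibitem[Dushnik(1950)]{Dushnik}
Ben Dushnik.
\newblock Concerning a certain set of arrangements.
\newblock \emph{Proceedings of the American Mathematical Society}, 1:788--796, 1950.

\bibitem[Ehrenfeucht and Haussler(1989)]{EH}
Andrzej Ehrenfeucht and David Haussler.
\newblock Learning decision trees from random examples.
\newblock \emph{Information and Computation}, 82:231--246, 1989.

\bibitem[F\"uredi(1996)]{Furedi}
Zolt\'an F\"uredi.
\newblock On $r$-cover-free families.
\newblock \emph{Journal of Combinatorial Theory, Series A}, 73:172--173, 1996.

\bibitem[Hahn(2020)]{Hahn}
Michael Hahn.
\newblock Theoretical limitations of self-attention in neural sequence models.
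\newblock \emph{Transactions of the Association for Computational Linguistics}, 8:156--171, 2020.

\bibitem[Hsu and Xu(2026)]{HsuXu}
Daniel Hsu and Mingyue Xu.
\newblock Attention-based representations for multi-task computation.
\newblock arXiv:2608.04243, 2026.

\bibitem[Indyk et~al.(2010)]{INR}
Piotr Indyk, Hung~Q. Ngo, and Atri Rudra.
\newblock Efficiently decodable non-adaptive group testing.
\newblock In \emph{SODA}, 2010.

\bibitem[Kierstead(1996)]{Kierstead}
Henry~A. Kierstead.
\newblock On the order dimension of 1-sets versus $k$-sets.
\newblock \emph{Journal of Combinatorial Theory, Series A}, 73:219--228, 1996.

\bibitem[McMorrow et~al.(2026)]{McMorrow}
Daniel McMorrow, Nikhil Karamchandani, and Sidharth Jaggi.
\newblock Small-error cascaded group testing.
\newblock arXiv:2601.11945, 2026.

\bibitem[Mirza et~al.(2024)]{Mirza}
Waqar Mirza, Nikhil Karamchandani, and Niranjan Balachandran.
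\newblock Cascaded group testing.
\newblock arXiv:2405.17917, 2024.

\bibitem[Peng et~al.(2024)]{Peng}
Binghui Peng, Srini Narayanan, and Christos Papadimitriou.
\newblock On limitations of the transformer architecture.
\newblock arXiv:2402.08164, 2024.

\bibitem[Rajaraman et~al.(2026)]{RST}
Rajmohan Rajaraman, Ravi Sundaram, and Amanuel Tesfaye.
\newblock The head complexity of Boolean functions in single-layer attention.
\newblock arXiv:2609.04046, 2026.

\bibitem[Ruszink\'o(1994)]{Ruszinko}
Mikl\'os Ruszink\'o.
\newblock On the upper bound of the size of the $r$-cover-free families.
\newblock \emph{Journal of Combinatorial Theory, Series A}, 66:302--310, 1994.

\bibitem[Spencer(1971)]{Spencer}
Joel Spencer.
\newblock Minimal scrambling sets of simple orders.
\newblock \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 22:349--353, 1971.

\bibitem[Viswanathan et~al.(2026)]{Visw}
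Karthik Viswanathan, Plamen Dimitrov, Stefano Rocca, and Sarayu Sirikonda.
\newblock Formally verified autoresearch for analyzing the expressivity of multi-head attention.
\newblock arXiv:2610.25341, 2026.

\end{thebibliography}
\end{document}
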